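\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\op}[1]{\mathbf{#1}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Memory of positive semi-definite MCARMA processes]{The memory of
positive semi-definite MCARMA processes and the cost of quasi-positive
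factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much memory is lost when positivity of a causal MCARMA
process on symmetric $d\times d$ matrices, with square-integrable noise, is
enforced by the factorization criterion of Benth and Karbach. Memory is read
off the auto-covariance of a portfolio variance, as the degree of the
polynomial in front of the leading exponential and as the correlation time
multiplied by the decay rate. Let $p,d\geq2$. For factorizable models of order
$p$ the largest degree is $p(2d-1)-1$ and the largest normalized correlation
time is of order $pd$. For arbitrary positive semi-definite models the
corresponding values are $pd(d+1)/2-1$ and order $pd^2$, and we construct
purely autoregressive models that attain them. One of these has an
auto-covariance that factorizable models can approximate with relative
$L^1$-error $1/4$ only if their order is at least a constant times $pd$. The
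upper bounds for factorizable models rest on a nearly sharp resolvent
inequality for quasi-positive operators, whose exponent is linear in $d$.
\end{abstract}

\maketitle

\section{Introduction}

A multivariate continuous-time autoregressive moving-average (MCARMA) process
\cite{MS07} is obtained by passing a L\'evy process $L$ through a rational
filter. Formally, with $\mathrm D=\frac{d}{dt}$,
\[
  \op P(\mathrm D)Y_t=\mathrm DL_t,\qquad X_t=\op Q(\mathrm D)Y_t,
\]
where $\op P$ is a monic operator polynomial of degree $p$ and $\op Q$ has
smaller degree. The case $p=1$ gives the Ornstein--Uhlenbeck (OU) processes.
Higher orders are used because they allow correlations to persist for longer
than their eventual exponential decay rate suggests.

A process that models a variance or a covariance matrix has to be positive.
Conditions for this were given in \cite{TC05,NR} for scalar CARMA processes
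and in \cite{BNS07} for OU processes on the cone $\Sy_d^+$ of positive
semi-definite matrices. Benth and Karbach \cite{BK} treat general orders and
cones; see \cite{BKK} for a continuation in Banach spaces. They characterize
positivity by complete monotonicity of $\op Q\op P^{-1}$. Their tool for
constructing causal models on $\Sy_d^+$ is the sufficient condition
\cite[Theorem~3.6~ii)]{BK} that $\op P$ splits into linear factors
$\lambda-\op A_i$ with quasi-positive $\op A_i$. A main reason for introducing
higher-order covariance models in \cite{BK} is to obtain auto-covariances of
the type $h^me^{-\alpha h}$, as well as non-monotone ones. We ask how strong
these effects can be, and how much of them is available under the sufficient
condition.

Consider the auto-covariance of a portfolio variance $u\tp X_tu$ or, more
generally, of $\tr(wX_t)$ with $w\in\Sy_d^+$. Let $\alpha$ be its decay rate,
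$m$ the degree of the accompanying polynomial and $\theta$ the integral of the
auto-correlation. For causal models on symmetric matrices with
square-integrable noise and $p,d\geq2$, we obtain the following values, where
$n=d(d+1)/2$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
models of order $p$ & maximum of $m$ & supremum of $\alpha\theta$\\ \hline
factorizable & $p(2d-1)-1$ & between $\frac14pd$ and $\frac92pd$\\
all positive & $pn-1$ & between $\frac14pn$ and $\frac94pn$
\end{tabular}
\end{center}
The second row is reached without a moving-average part, and its degree could
not be exceeded even if positivity were dropped. The first row also holds for
$p=1$, where it covers all OU processes with a quasi-positive drift. Thus the
memory of positive autoregressive models jumps from order $d$ to order $d^2$
between $p=1$ and $p=2$, and the factorization criterion misses this jump. The
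gap persists under approximation: there is a positive model of order $p$ whose
auto-covariance is matched up to a relative $L^1$-error of $1/4$ only by
factorizable models of order at least $cpd$, whatever their decay rates. Here
$c>0$ is a small absolute constant.

The first row comes from a comparison of the resolvent of a quasi-positive
operator at two points, Theorem~\ref{thm:res}~i). General spectral estimates
for semigroups on matrices, such as those of Szehr, Reeb and Wolf \cite{SRW},
use one Blaschke factor for each root of the minimal polynomial. Their
exponent is therefore the dimension $n$, as in Proposition~\ref{prop:general}
below. We replace $n$ by $2d-1$, using an infinitesimal form of Ando's
inequality for positive maps and parallel sums \cite{Ando}. The resulting
bound on the order of the leading pole belongs to the index theory of
cone-preserving maps, see Tam and Schneider \cite{TS}. Pole orders do not
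control correlation times, and the point of our inequality is that it holds
with constants independent of the operator.

Lower bounds on the size of a positive system that generates a concentrated
density go back to Aldous and Shepp \cite{AS} for the orthant. Yang and Renner
\cite{YR} proved one for completely positive semigroups.
Theorem~\ref{thm:res}~ii) is a variant of their bound. It combines their idea
of comparing time shifts with a trace argument known from the study of
positive semi-definite rank \cite{LWW}. To our knowledge, the resolvent
inequality, the construction behind the second row and the resulting
separations are new.

\subsection{Layout of the article}
Section~\ref{sec:models} introduces the models and the measures of memory, and
gives bounds valid for all positive models. Section~\ref{sec:fact} contains
the resolvent inequality and the first row of the table. The models attaining
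the second row are constructed in Section~\ref{sec:constr}.
Section~\ref{sec:order} derives the lower bounds on the order, with the help
of a lemma on Laguerre polynomials proved in the appendix.

\subsection{Notation}
We write $\hat k(\lambda)=\int_0^\infty e^{-\lambda t}k(t)\,dt$. For $k\geq0$
and real $\lambda$ the value $+\infty$ is allowed. Integrals over time or lag
without limits extend over $[0,\infty)$.

\paragraph{\textbf{Matrices}}
The space $\Sy_d$ of real symmetric $d\times d$ matrices has dimension
$n=d(d+1)/2$ and inner product $\ip xy=\tr(xy)$. Inequalities between matrices
refer to the Loewner order, and $x>0$ means positive definite. By $x\otimes y$
we denote the operator $\xi\mapsto\ip y\xi x$. A \emph{block space of size
$r$} is a space $V=\Sy_{d_1}\oplus\dots\oplus\Sy_{d_l}\subseteq\Sy_r$ of block
diagonal matrices, $r=d_1+\dots+d_l$. Its cone $V^+=V\cap\Sy_r^+$ is
self-dual.

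\paragraph{\textbf{Linear operators on matrices}}
An operator between block spaces is \emph{positive} if it maps the first cone
into the second. An operator $\cA$ on $V$ is \emph{quasi-positive} if
$e^{t\cA}$ is positive for all $t\geq0$. We write $\tau(\cA)$ for the largest
real part of an eigenvalue. If $\cA$ is quasi-positive and $\lambda>\tau(\cA)$,
then $(\lambda-\cA)^{-1}=\int e^{-\lambda t}e^{t\cA}dt$ is positive and
preserves positive definiteness. The operators $x\mapsto Bx+xB\tp$ on $\Sy_d$
are quasi-positive. By the Lie product formula, adding a positive operator
preserves quasi-positivity.

\paragraph{\textbf{Matrix-valued L\'evy processes}}
A \emph{driving process} on $V$ is a two-sided, square-integrable,
non-deterministic L\'evy process with increments in $V^+$. It has no Gaussian
part and its L\'evy measure $\nu$ is carried by $V^+$. Its covariance operator
is a finite sum
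\begin{equation}\label{eq:cov}
  \int_{V^+}\xi\otimes\xi\,\nu(d\xi)=\sum_j\xi_j\otimes\xi_j,
  \qquad \xi_j\in V^+\setminus\{0\}.
\end{equation}
Indeed, up to a factor it is the barycenter of a probability measure on the
compact set $\{\xi\otimes\xi:\xi\in V^+,\ \|\xi\|=1\}$, and so lies in the
convex hull of that set.

\section{Positive semi-definite MCARMA processes and their memory}
\label{sec:models}

We take $\Sy_d$, the span of the cone, as the state space.

\begin{definition}\label{def:model}
A \emph{(causal) MCARMA model of order $p$} consists of polynomials
$\op P,\op Q$ with coefficients in $\mathcal L(\Sy_d)$ such that $\op P$ is
monic of degree $p$, $\deg\op Q<p$, and all zeros of $\det\op P$ have negative
real part. Its \emph{kernel} $g$ is defined by $\hat g=\op Q\op P^{-1}$. For a
driving process $L$ on $\Sy_d$, the associated process is
\[
  X_t=\int_{-\infty}^tg(t-s)\,dL_s .
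\]
If $\op Q=\op I$, we speak of an \emph{MCAR model}. The model is
\begin{enumerate}
\item \emph{positive} if $g(t)$ is positive for all $t\geq0$, so that $X$ is
$\Sy_d^+$-valued for every $L$;
\item \emph{factorizable} if $\op Q$ is a constant positive operator and
$\op P(\lambda)=\prod_{i=1}^p(\lambda-\op A_i)$ with quasi-positive $\op A_i$.
\end{enumerate}
\end{definition}

Condition ii) is the hypothesis of \cite[Theorem~3.6~ii)]{BK}, and it implies
i). There $\op Q$ is only required to be completely monotone. However, a
polynomial that is non-negative and non-increasing on $(0,\infty)$ is
constant, and this applies to $\ip y{\op Q(\lambda)x}$ for $x,y\in\Sy_d^+$.

Our bounds extend to the following more general way of guaranteeing
positivity.

\begin{definition}
A process $X$ has a \emph{lift of size $r$} if
$X_t=\cC\int_{-\infty}^te^{(t-s)\cA}\,d\Lambda_s$, where $\Lambda$ is a
driving process on a block space $V$ of size $r$, the operator $\cA$ is
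quasi-positive with $\tau(\cA)<0$, and $\cC\colon V\to\Sy_d$ is positive.
\end{definition}

A factorizable model of order $p$ has a lift of size $pd$. To see this, take
$V=(\Sy_d)^p$, $\Lambda=(L,0,\dots,0)$, $\cC x=\op Qx_p$ and
\[
  \cA x=(\op A_1x_1,\;x_1+\op A_2x_2,\;\dots,\;x_{p-1}+\op A_px_p).
\]
A sum of $p$ independent OU processes with stable quasi-positive drifts also
has a lift of size $pd$.

\subsection{Decay rate, degree and correlation time}
Let $X$ come from a positive model or have a lift. For $w\in\Sy_d^+$ put
$\gamma(h)=\Cov(\ip w{X_h},\ip w{X_0})$. By \eqref{eq:cov} and the It\^o
isometry,
\begin{equation}\label{eq:gamma}
  \gamma(h)=\gamma(-h)=\sum_j\int k_j(s+h)k_j(s)\,ds,\qquad h\geq0,
\end{equation}
where $k_j(t)=\ip w{g(t)\xi_j}\geq0$. For a lift we read
$g(t)=\cC e^{t\cA}$. We only consider $w$ with $\gamma(0)>0$, and we put
$\rho=\gamma/\gamma(0)$.

\begin{definition}
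For $h\geq0$ write $\gamma(h)=\sum_i\pi_i(h)e^{\lambda_ih}$ with distinct
$\lambda_i\in\mathbb C$ and non-zero polynomials $\pi_i$. The \emph{decay
rate}, the \emph{degree} and the \emph{correlation time} of $\gamma$ are
\[
  \alpha=-\max_i\Re\lambda_i,\qquad
  m=\max\{\deg\pi_i:\Re\lambda_i=-\alpha\},\qquad
  \theta=\int\rho(h)\,dh .
\]
\end{definition}

Both $m$ and $\alpha\theta$ are independent of the unit of time. A scalar OU
process has $m=0$ and $\alpha\theta=1$. Tonelli's theorem gives
\begin{equation}\label{eq:two}
  \int_{\R}e^{\beta h}\gamma(h)\,dh=\sum_j\hat k_j(-\beta)\hat k_j(\beta),
\end{equation}
and hence $\hat k_j(-\beta)<\infty$ for all $j$ and all $\beta<\alpha$.

\begin{lemma}\label{lem:transfer}
Let $H$ be a rational function with $H(0)=1$ and a pole of order $\kappa$ at
$1$. Suppose that $\hat k_j(-\beta)\leq H(\beta/\alpha)\hat k_j(0)$ for all
$j$ and $0\leq\beta<\alpha$. Then $m\leq\kappa-1$ and
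$\alpha\theta\leq\frac98H'(0)$.
\end{lemma}

\begin{proof}
The function $\hat\gamma$ has a pole of order $m+1$ at some point
$-\alpha+\mathrm i\omega$. By \eqref{eq:two},
\[
  |\hat\gamma(-\beta+\mathrm i\omega)|\leq\hat\gamma(-\beta)
  \leq H(\beta/\alpha)\sum_j\hat k_j(0)^2 .
\]
Letting $\beta\uparrow\alpha$ gives $m+1\leq\kappa$. Differentiating the
hypothesis at $\beta=0$, where it is an equality, gives
$\int tk_j\leq\mu\int k_j$ with $\mu=H'(0)/\alpha$. By the Cauchy--Schwarz
inequality,
\[
  \frac23\int k_j\leq\int_0^{3\mu}\Big(1-\frac t{3\mu}\Big)k_j(t)\,dt
  \leq\Big(\mu\int k_j^2\Big)^{1/2}.
\]
Therefore $\int\gamma=\frac12\sum_j(\int k_j)^2\leq\frac98\mu\,\gamma(0)$.
\end{proof}

A classical Blaschke product argument now gives bounds in terms of the
dimension $pn$.

\begin{proposition}\label{prop:general}
For every positive MCARMA model of order $p$ we have $m\leq pn-1$ and
$\alpha\theta\leq\frac94pn$.
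\end{proposition}

\begin{proof}
The rational function $\hat k_j$ vanishes at infinity. It has at most
$\deg\det\op P=pn$ poles $\zeta_i$, counted with multiplicity, and
$\Re\zeta_i\leq-\alpha$. As $k_j\geq0$, it is bounded by $\hat k_j(0)$ on the
imaginary axis. Apply the maximum principle in the left half-plane to
$\hat k_j(\lambda)\prod_i(\lambda-\zeta_i)/(\lambda+\bar\zeta_i)$. This yields
\[
  \hat k_j(-\beta)\leq\hat k_j(0)\prod_i
  \Big|\frac{\beta-\bar\zeta_i}{\beta+\zeta_i}\Big|
  \leq\Big(\frac{\alpha+\beta}{\alpha-\beta}\Big)^{pn}\hat k_j(0),
\]
and Lemma~\ref{lem:transfer} applies with $\kappa=pn$ and $H'(0)=2pn$.
\end{proof}

\section{Factorizable MCARMA processes}\label{sec:fact}

In this section we show that, for a quasi-positive factor, the dimension $n$
in the preceding proof can be replaced by $2d-1$. We put
\[
  H_r(\beta)=\frac1{1-\beta}\Big(\frac{1+\beta}{1-\beta}\Big)^{2r-2}.
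\]
This function has a pole of order $2r-1$ at $1$, and $H_r'(0)=4r-3$.

\subsection{A resolvent inequality for quasi-positive operators}
The next lemma is the form of Ando's inequality that we need. Complete
positivity is not assumed.

\begin{lemma}\label{lem:ando}
Let $\cA$ be quasi-positive on a block space of size $r$, and let $W>0$ be
diagonal. Suppose that $\cA(I)\leq0$ and $\cA(W)\leq-W$. Then for every $s>0$
the matrix $U=W(W+sI)^{-1}$ satisfies $\cA(U)\leq-U(I-U)$.
\end{lemma}

\begin{proof}
Write $U=\diag(u_1,\dots,u_r)$, so that $s^{-1}W=\diag(u_i/(1-u_i))$, and let
$M_i=\cA(e_ie_i\tp)$. Then
\begin{equation}\label{eq:ident}
  U\cA(I)U+\frac1s(I-U)\cA(W)(I-U)-\cA(U)
  =\sum_{i=1}^r\frac{(U-u_iI)M_i(U-u_iI)}{1-u_i}.
\end{equation}
Indeed, comparing the coefficients of $(M_i)_{jl}$ reduces \eqref{eq:ident} to
\[
  u_ju_l+\frac{u_i}{1-u_i}(1-u_j)(1-u_l)-u_i=\frac{(u_j-u_i)(u_l-u_i)}{1-u_i}.
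\]
If $v_i=0$, the non-negative function $t\mapsto v\tp e^{t\cA}(e_ie_i\tp)v$
vanishes at $t=0$, and so $v\tp M_iv\geq0$. Every $v$ in the range of $U-u_iI$
has $v_i=0$. Hence the right-hand side of \eqref{eq:ident} is positive
semi-definite, and
$\cA(U)\leq-s^{-1}(I-U)W(I-U)=-U(I-U)$.
\end{proof}

\begin{theorem}\label{thm:res}
Let $\cA$ be quasi-positive on a block space $V$ of size $r$, let
$w,\xi\in V^+$, and put $k(t)=\ip w{e^{t\cA}\xi}$. Let $\alpha>0$ be such that
$\hat k(-\beta)<\infty$ for all $\beta<\alpha$. Then
\begin{enumerate}
\item $\hat k(-\beta)\leq H_r(\beta/\alpha)\,\hat k(0)$ for
$0\leq\beta<\alpha$;
\item $h\,k(h)\leq r\,\hat k(0)$ for $h\geq0$.
\end{enumerate}
In particular, if $\tau(\cA)\leq-\alpha$, then
$H_r(\beta/\alpha)(-\cA)^{-1}-(-\beta-\cA)^{-1}$ is a positive operator for
$0\leq\beta<\alpha$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to $\tau(\cA)\leq-\alpha$.} We may assume $k\neq0$.
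Both bounds increase with $r$, so we may also assume that $r$ is minimal among
all representations of $k$ of this form.

Let $x_0=\int_0^1e^{s\cA}\xi\,ds$. If $x_0u=0$, then $u\tp e^{s\cA}(\xi)u$
vanishes on $[0,1]$ and, by analyticity, everywhere. Thus $\xi u=0$ and
$e^{t\cA}(x_0)u=0$ for all $t\geq0$. The space
$V_0=\{x\in V:\ker x\supseteq\ker x_0\}$ therefore contains $\xi$. It is
spanned by matrices $x$ with $0\leq x\leq x_0$, so it is invariant under
$e^{t\cA}$. Moreover, $V_0$ is a copy of a block space whose size is the rank
of $x_0$. Restricting $\cA$ to $V_0$ and compressing $w$ to the range of $x_0$
does not change $k$. By minimality, $x_0>0$.

The same argument for $\cA^*$ shows that $y_0=\int_0^1e^{s\cA^*}w\,ds>0$.
Consequently there is $c$ with $\|\Phi\|\leq c\ip{y_0}{\Phi x_0}$ for all
positive operators $\Phi$, and
\[
  e^{t\tau(\cA)}\leq\|e^{t\cA}\|\leq c\int_0^1\!\!\int_0^1k(t+s+s')\,ds\,ds' .
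\]
The right-hand side is integrable against $e^{\beta t}$ for all
$\beta<\alpha$. Hence $\tau(\cA)\leq-\alpha$. By continuity in $w$ and $\xi$,
we may now assume $w,\xi>0$.

\emph{Step 2: normalization for i).} It suffices to prove i) with $\alpha$
replaced by an arbitrary $\alpha'\in(\beta,\alpha)$. After rescaling time, we
may thus assume $\alpha=1$ and $\tau(\cA)<-1$. Let $\Gamma(x)=BxB\tp$ with $B$
invertible and block diagonal. Replacing $(\cA,\xi,w)$ by
$(\Gamma\cA\Gamma^{-1},\Gamma\xi,(\Gamma^{-1})^*w)$ changes neither $k$ nor the
hypotheses. Since $-\cA^{-1}\xi>0$, we can arrange in this way that
$\cA(I)=-\xi$. The matrix $W=(-1-\cA)^{-1}I$ is positive definite and
$\cA(W)=-W-I$. A further transformation with orthogonal $B$ makes $W$
diagonal. We label the coordinates so that its entries satisfy
$\omega_1\leq\dots\leq\omega_r$.

\emph{Step 3: proof of i).} For $j<r$ let $U_j=W(W+s_jI)^{-1}$, where $s_j>0$
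is chosen so that the $j$-th diagonal entry of $U_j$ is $(1-\beta)/2$. Put
\[
  \varrho=\Big(\frac{1+\beta}{1-\beta}\Big)^2,\qquad
  c_j=\frac{4\varrho^{j-1}}{(1-\beta)^2}\quad(j<r),\qquad
  c_r=\frac{\varrho^{r-1}}{1-\beta}.
\]
Since $\varrho-1=4\beta/(1-\beta)^2$, we have
\begin{equation}\label{eq:sums}
  1+\beta\sum_{j<i}c_j=\varrho^{i-1}\quad(1\leq i\leq r),\qquad
  1+\beta\sum_{j\leq r}c_j=H_r(\beta).
\end{equation}
Let $Z=\sum_{j<r}c_jU_j+c_rW/\omega_r$. By Lemma~\ref{lem:ando},
\[
  (-\beta-\cA)Z\geq\sum_{j<r}c_jU_j\big((1-\beta)I-U_j\big)
  +c_r(1-\beta)\frac W{\omega_r}.
\]
The right-hand side is a sum of $r$ diagonal matrices, indexed by
$j=1,\dots,r$. Consider their $i$-th entries. The term $j=i$ contributes
$\varrho^{i-1}$. The terms $j>i$ are non-negative, because
$\omega_i\leq\omega_j$. A term $j<i$ contributes at least $-\beta c_j$,
because $u(1-\beta-u)+\beta=(1-u)(u+\beta)\geq0$ for $u\in[0,1]$. By
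\eqref{eq:sums} the total is at least $1$.

Thus $(-\beta-\cA)Z\geq I$, and positivity of the resolvent gives
$(-\beta-\cA)^{-1}I\leq Z\leq\sum_{j\leq r}c_jI$. As
$\xi=(-\beta-\cA)I+\beta I$, we conclude that
\[
  (-\beta-\cA)^{-1}\xi=I+\beta(-\beta-\cA)^{-1}I\leq H_r(\beta)I
  =H_r(\beta)(-\cA)^{-1}\xi .
\]
Taking the inner product with $w$ proves i).

\emph{Step 4: proof of ii).} Let $w_s=e^{s\cA^*}w$ and $y=\int w_s\,ds>0$. We
have $w_s\leq\tr(y^{-1}w_s)\,y$. Hence, for $0\leq s\leq h$,
\[
  k(h)=\ip{w_s}{e^{(h-s)\cA}\xi}\leq\tr(y^{-1}w_s)\int_{h-s}^\infty k(t)\,dt
  \leq\tr(y^{-1}w_s)\,\hat k(0).
\]
Integrate over $s\in[0,h]$ and use $\int\tr(y^{-1}w_s)\,ds=r$.
\end{proof}

\begin{remark}
Part i) is sharp up to a factor $r$, uniformly in $\beta$. Let $J$ be the
shift $e_i\mapsto e_{i+1}$, $e_r\mapsto0$, and take $\cA x=-x+Jx+xJ\tp$ on
$\Sy_r$, $\xi=e_1e_1\tp$ and $w=uu\tp$. Then $k(t)=e^{-t}f(t)^2$, where $f$
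can be any polynomial of degree less than $r$. Let $f=L_{r-1}$ be the Laguerre
polynomial. The multiplication formula
$L_l(ct)=\sum_j\binom ljc^j(1-c)^{l-j}L_j(t)$ and orthonormality give
$\hat k(0)=1$ and
\[
  \hat k(-\beta)=(1-\beta)^{1-2r}\sum_{j<r}\binom{r-1}j^2\beta^{2j}
  \geq\frac{H_r(\beta)}r ,
\]
where the last step is the Cauchy--Schwarz inequality.
\end{remark}

\subsection{The memory of factorizable models and of lifts}
In the following theorem $\alpha$ is the decay rate of the auto-covariance
under consideration. The model itself may have slower modes.

\begin{theorem}\label{thm:fact}
For every driving process and every $w\in\Sy_d^+$ with $\gamma(0)>0$:
\begin{enumerate}
\item A factorizable model of order $p$ satisfies
\[
  m\leq p(2d-1)-1,\qquad\alpha\theta\leq\tfrac98\,p(4d-3).
\]
\item A process with a lift of size $r$ satisfies
\[
  m\leq2r-2,\qquad\alpha\theta\leq\tfrac98(4r-3),\qquad
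  h\rho(h)\leq r\theta\quad(h\geq0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case i) the kernel is a convolution of semigroups, so
\[
  \hat k_j(-\beta)=\int_{[0,\infty)^p}e^{\beta(t_1+\dots+t_p)}
  \ip w{\op Qe^{t_p\op A_p}\cdots e^{t_1\op A_1}\xi_j}\,dt_1\cdots dt_p .
\]
This is finite for all $\beta<\alpha$. As a function of one variable $t_i$,
the inner product has the form considered in Theorem~\ref{thm:res}, with
$r=d$. By Tonelli's theorem, applied along a sequence $\beta\uparrow\alpha$,
it satisfies the integrability hypothesis for almost all values of the other
variables. We may therefore remove the factors $e^{\beta t_i}$ one at a time,
each at the cost of a factor $H_d(\beta/\alpha)$. Now apply
Lemma~\ref{lem:transfer} with $H=H_d^p$.

In case ii) we have $k_j(t)=\ip{\cC^*w}{e^{t\cA}\xi_j}$. The first two bounds
follow from Theorem~\ref{thm:res}~i) and Lemma~\ref{lem:transfer}. By
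\eqref{eq:gamma},
\[
  \gamma(h)=\ip{\cC^*w}{e^{h\cA}x},\qquad
  x=\sum_j\int k_j(s)e^{s\cA}\xi_j\,ds\in V^+ .
\]
The third bound is Theorem~\ref{thm:res}~ii) applied to $\gamma$.
\end{proof}

The next two examples show that the first bound in i) is attained and that,
for $d\geq2$, the second has the right order. In both, $\op Q=\op I$ and $L$
is a standard Poisson process times a matrix $\xi$, so that \eqref{eq:gamma}
has a single term $k$. We write $J_i=J$ for odd $i$ and $J_i=J\tp$ for even
$i$, where $J$ is the shift, and $z=(\lambda+1)^{-1}$.

\begin{example}\label{ex:degree}
Let $\op A_ix=-x+J_ix+xJ_i\tp$ on $\Sy_d$. Then $(\lambda-\op A_i)^{-1}$ is a
polynomial in $z$ of degree $2d-1$. Its leading coefficient is a positive
multiple of $x\mapsto x_{11}e_de_d\tp$ for odd $i$ and of
$x\mapsto x_{dd}e_1e_1\tp$ for even $i$. For $w=\xi=I$ the function $e^tk(t)$
is therefore a polynomial of degree $p(2d-1)-1$. By \eqref{eq:gamma},
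$m=p(2d-1)-1$.
\end{example}

\begin{example}
Let $d\geq2$ and $T\geq1$, and let now $J$ act on $\R^{d-1}$. For non-negative
vectors $c_i$, to be chosen, put
\[
  N_i=\begin{pmatrix}-I+TJ_i&0\\c_i\tp&-T\end{pmatrix},\qquad
  \op A_ix=\tfrac12(Bx+xB)+\sum_{j\neq l}(N_i)_{jl}\,x_{ll}\,e_je_j\tp,
\]
where $B=\diag(-1,\dots,-1,-T)$. Then $\op A_i$ is quasi-positive, acts as
$N_i$ on diagonal matrices, and has $\tau(\op A_i)=-1$. For $\xi=e_1e_1\tp$
and $w=e_de_d\tp$,
\[
  \hat k(\lambda)=\sum_{i=1}^p\frac{c_i\tp y_i}{(\lambda+T)^{p-i+1}},\qquad
  y_i=z^i(I-TzJ_i)^{-1}\cdots(I-TzJ_1)^{-1}e_1 .
\]
By induction, the coordinates of $z^{-i}y_i$, read in the direction of the
shift $J_i$, are monic polynomials in $Tz$ of degrees $(i-1)(d-2)+j$,
$j=0,\dots,d-2$. Let $c_i$ have the entry $T^{p-i+1-l}$ at the coordinate of
degree $l$. As $T\to\infty$, we get $\hat k\to\sum_{l=1}^{p(d-1)}z^l$ on the
imaginary axis, dominated by a multiple of $|z|$. Hence $\int k\to p(d-1)$,
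and by Plancherel's theorem $k$ converges in $L^2$ to
$e^{-t}\sum_{l<p(d-1)}t^l/l!$. This limit lies in $(0,1)$ for $t>0$. Since
$\theta=(\int k)^2/(2\int k^2)$ and $\alpha\geq1$, we obtain
$\alpha\theta\geq p(d-1)/2\geq pd/4$ for large $T$.
\end{example}

\begin{remark}
\begin{enumerate}
\item On the orthant of $\R^d$, the factors $\lambda+1-J_i$ give the degree
$pd-1$, the largest that the dimension allows. So there the factorization
criterion loses no degree.
\item The non-causal well-balanced OU process of \cite[Section~4.3]{BK}, with
kernel $e^{|t|\op A}$ for a stable quasi-positive $\op A$, also has memory of
order at most $d$. With $k_j(t)=\ip w{e^{t\op A}\xi_j}$, the right-hand side
of \eqref{eq:two} becomes $\sum_j(\hat k_j(\beta)+\hat k_j(-\beta))^2$, and
$\gamma(0)=2\sum_j\int k_j^2$. Theorem~\ref{thm:res} and the proof of
Lemma~\ref{lem:transfer} then give $m\leq4d-3$ and
$\alpha\theta\leq\frac94(4d-3)$.
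\end{enumerate}
\end{remark}

\section{MCAR processes with maximal memory}\label{sec:constr}

From now on $p,d\geq2$. We construct positive MCAR models that use all $pn$
dimensions of their state. The idea is to couple a positive definite direction
$a$ strongly to a system on $a^\perp$ that need not preserve any cone. A jump
enters through $a$, passes through that system and returns to $a$. This
contribution is quadratic in the coupling constant and dominates the others,
except at very small times. Small times are handled by the following lemma.

\begin{lemma}\label{lem:seed}
There are orthonormal $a,b\in\Sy_d$ with $a>0$, and $\eta>0$, such that
\[
  \Big\langle vv\tp,\Big(\op I+\frac sp(a\otimes b+b\otimes a)
  +\frac{s^2}{p(p+1)}\,a\otimes a\Big)uu\tp\Big\rangle\geq\eta(s+s^2)
\]
for all $s\geq0$ and all unit vectors $u,v\in\R^d$.
\end{lemma}

\begin{proof}
Let $\delta=1/(16d)$, $\tilde a=\diag(1,\delta,\dots,\delta)$ and
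$\tilde b=\diag(-(d-1)\delta,1,\dots,1)$. These matrices are orthogonal, and
we let $a,b$ be their normalizations. Write $a_u=u\tp\tilde au$,
$b_u=u\tp\tilde bu$ and $\sigma_u=1-u_1^2$. Then
\[
  a_u=1-(1-\delta)\sigma_u\in[\delta,1],\qquad b_u\geq\sigma_u-\tfrac1{16}.
\]
Put $s=p\|\tilde a\|\|\tilde b\|t$. As $\|\tilde b\|\geq1$ and
$p/(p+1)\geq2/3$, the expression in the lemma is at least
\[
  \Psi=(u\tp v)^2+(a_ub_v+a_vb_u)\,t+\tfrac23a_ua_v\,t^2 .
\]
By symmetry assume $\sigma_u\leq\sigma_v$. Then $a_u\geq a_v$, and so
$a_ub_v+a_vb_u\geq a_u(\sigma_v-\frac18)$. If $\sigma_v\geq\frac14$, it
follows that $\Psi\geq\frac18\delta t+\frac23\delta^2t^2$. If
$\sigma_v<\frac14$, then $|u\tp v|\geq\frac34-\frac14$ and
$a_u,a_v\geq\frac34$, whence
$\Psi\geq\frac14-\frac18t+\frac38t^2\geq\frac18(t+t^2)$.
\end{proof}

Let $D=pn-p-2$. Denote by $\mathcal F$ the set of non-zero real polynomials of
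degree at most $D$ that are non-negative on $[0,\infty)$. For $f\in\mathcal F$
put
\[
  k_f(t)=t^{p+1}f(t)e^{-t},\qquad
  \rho_f(h)=\frac{\int k_f(s+h)k_f(s)\,ds}{\int k_f(s)^2\,ds}.
\]

\begin{theorem}\label{thm:constr}
Let $p,d\geq2$, $f\in\mathcal F$ and $\varepsilon>0$. There is a positive MCAR
model of order $p$ on $\Sy_d$ with $\det\op P(\lambda)=(\lambda+1)^{pn}$ such
that, for every driving process and every $w\in\Sy_d^+\setminus\{0\}$:
\begin{enumerate}
\item $\gamma(h)/(h^{pn-1}e^{-h})$ has a finite positive limit as
$h\to\infty$, and in particular $\alpha=1$ and $m=pn-1$;
\item $\int|\rho(h)-\rho_f(h)|\,dh\leq\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $f\mapsto\rho_f\in L^1$ is continuous and invariant under scaling.
After adding a small multiple of $1+t^D$, we may thus assume that $\deg f=D$,
that $f>0$ on $[0,\infty)$ and that $f(0)=1$. Put $z=(\lambda+1)^{-1}$, so
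that $z^{j+1}$ is the Laplace transform of $e^{-t}t^j/j!$. Then
\[
  \hat k_f=(p+1)!\,z^{p+2}\varphi(z)
\]
for a polynomial $\varphi$ of degree $D$ with $\varphi(0)=1$. Let $a,b$ be as
in Lemma~\ref{lem:seed}, and write $b^*=\ip b\cdot$.

\emph{Step 1: a system on $a^\perp$.} Division by $z(1+z)^{p-2}$ gives
\[
  \varphi(z)=\varphi_0(z)+(1+z)^{p-2}\psi(z),
\]
where $\deg\varphi_0\leq p-2$, $\varphi_0(0)=1$, $\deg\psi=p(n-2)$ and
$\psi(0)=0$. Grouping the coefficients of $\psi$ into blocks of length $p$, we
write $\psi=\sum_{j=1}^{n-2}z^{p(j-1)}\psi_j$ with $\deg\psi_j\leq p$ and
$\psi_j(0)=0$.

Since $n\geq3$, we can choose a basis $x_1,\dots,x_{n-2}$ of $\{a,b\}^\perp$
and complete it to a basis of $a^\perp$ by $x_0=b-x_1$. Put $x_{n-1}=0$ and
define an operator $\op N(z)$ on $a^\perp$ and a vector $y(z)\in a^\perp$ by
\begin{gather*}
  \op N(z)x_0=0,\qquad
  \op N(z)x_j=z^px_{j+1}+\psi_j(z)x_0\quad(1\leq j\leq n-2),\\
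  y(z)=\varphi_0(z)x_0+(1+z)^{p-2}x_1 .
\end{gather*}
Then $\op N(0)=0$, $\op N^{n-1}=0$ and $y(0)=b$. Hence
$\det(\op I-\op N)=1$, and $\op R=(\op I-\op N)^{-1}$ is a polynomial of
degree at most $p(n-2)$. Applying $\op I-\op N$, one checks that
$\op Rx_0=x_0$ and $\op Rx_1=\psi x_0+\sum_{j=1}^{n-2}z^{p(j-1)}x_j$. As
$b^*x_0=1$ and $b^*x_j=0$ for $j\geq1$, we obtain
\begin{equation}\label{eq:phi}
  b^*\op R(z)y(z)=\varphi(z).
\end{equation}

\emph{Step 2: the model.} For $T\geq1$ define, in block form with respect to
$\Sy_d=\R a\oplus a^\perp$,
\begin{align*}
  \op F_T(z)&=
  \begin{pmatrix}1&0\\-Tzy&\op I\end{pmatrix}
  \begin{pmatrix}1&0\\0&\op I-\op N\end{pmatrix}
  \begin{pmatrix}1&-Tzb^*\\0&\op I\end{pmatrix}\\
  &=\begin{pmatrix}1&-Tzb^*\\-Tzy&\op I-\op N+T^2z^2yb^*\end{pmatrix}.
\end{align*}
This is a polynomial in $z$ of degree at most $p$, with $\op F_T(0)=\op I$ and
determinant $1$. Therefore $\op P_T(\lambda)=z^{-p}\op F_T(z)$ is a monic
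polynomial in $\lambda$ of degree $p$ with determinant $(\lambda+1)^{pn}$.
Inverting the three factors and using \eqref{eq:phi} gives
\[
  \op P_T(\lambda)^{-1}=z^p\begin{pmatrix}1&0\\0&\op R\end{pmatrix}
  +Tz^{p+1}\begin{pmatrix}0&b^*\op R\\\op Ry&0\end{pmatrix}
  +T^2z^{p+2}\varphi(z)\,a\otimes a .
\]
The two block matrices have degree at most $p(n-2)+p-2=D$. Thus the kernel of
the MCAR model $\op P_T$ is
\begin{equation}\label{eq:kernel}
  g_T(t)=\frac{t^{p-1}e^{-t}}{(p-1)!}
  \Big(\op G_0(t)+Tt\,\op G_1(t)+(Tt)^2\op G_2(t)\Big),
\end{equation}
where the $\op G_i$ are polynomials of degree at most $D$, independent of $T$,
with
\[
  \op G_0(0)=\op I,\qquad\op G_1(0)=\frac{a\otimes b+b\otimes a}p,\qquad
  \op G_2(t)=\frac{f(t)}{p(p+1)}\,a\otimes a .
\]

\emph{Step 3: positivity.} Let $u,v$ be unit vectors, put $s=Tt$, and let
\[
  \Psi(t)=\big\langle vv\tp,
  \big(\op G_0(t)+s\op G_1(t)+s^2\op G_2(t)\big)uu\tp\big\rangle .
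\]
It suffices to show that $\Psi\geq0$. The positive constants $c_1,c_2,c_3$
below do not depend on $u,v,t,T$. For $t\leq1$ we have
$\|\op G_i(t)-\op G_i(0)\|\leq c_1t$. Lemma~\ref{lem:seed} and $t=s/T$ give
\[
  \Psi(t)\geq\eta(s+s^2)-c_1t(1+s+s^2)
  \geq\Big(\eta-c_1t-\frac{c_1}T\Big)(s+s^2).
\]
This is non-negative if $t\leq t_0=\min\{1,\eta/(2c_1)\}$ and
$T\geq2c_1/\eta$. Since $f$ is strictly positive and has degree $D$, we also
have $\|\op G_0(t)\|,\|\op G_1(t)\|\leq c_2f(t)$ for all $t\geq0$. Together
with $a>0$ this gives
\[
  \Psi(t)\geq f(t)\big(c_3s^2-c_2(1+s)\big).
\]
For $t\geq t_0$ we have $s\geq Tt_0$, so this is non-negative once $T$ is
large. Hence the model is positive for all large $T$.

\emph{Step 4: the auto-covariance.} Let $w,\xi\in\Sy_d^+\setminus\{0\}$. By
\eqref{eq:kernel},
\[
  \ip w{g_T(t)\xi}=\frac{T^2\ip wa\ip a\xi}{(p+1)!}
  \big(k_f(t)+\chi(t)e^{-t}\big),
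\]
where $\chi$ is a polynomial of degree at most $p+D=pn-2$. Its coefficients
are $O(1/T)$ uniformly in $w$ and $\xi$, because
$\ip ax\geq\lambda_{\min}(a)\|x\|$ on $\Sy_d^+$. So each $k_j$ in
\eqref{eq:gamma} is non-negative and equals $e^{-t}$ times a polynomial of
degree exactly $pn-1$. This proves i). Moreover, $\gamma$ is a multiple of a
convex combination of functions $h\mapsto\int k(s+h)k(s)\,ds$ with
$k=k_f+\chi e^{-t}$. As $T\to\infty$, these converge to the corresponding
function for $k_f$, both at $h=0$ and in $L^1$, uniformly in $w$ and $\xi$.
This proves ii).
\end{proof}

\begin{corollary}
For $p,d\geq2$ there is a positive MCAR model of order $p$ on $\Sy_d$ with
$m=pn-1$ and $\alpha\theta\geq(pn-p-1)/2\geq pn/4$, for every driving process
and every $w\in\Sy_d^+\setminus\{0\}$.
\end{corollary}

\begin{proof}
Choose $f$ so that $k_f(t)=e^{-t}\sum_{j=p+1}^{pn-1}t^j/j!$. Then
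$0\leq k_f<1$, and
\[
  \int\rho_f=\frac{(\int k_f)^2}{2\int k_f^2}>\frac12\int k_f=\frac{pn-p-1}2 .
\]
Apply Theorem~\ref{thm:constr} with small $\varepsilon$. The last inequality
in the statement holds because $n\geq3$ and $p\geq2$.
\end{proof}

Together with Proposition~\ref{prop:general}, this completes the table in the
introduction.

\section{Lower bounds on the order of stochastic covariance models}
\label{sec:order}

The degree and the decay rate are asymptotic quantities, and a model with
different values of them might still fit a given auto-covariance well. We now
exclude this for a suitable non-monotone auto-covariance. It has a narrow peak
at a lag of order at least $pn$, which Theorem~\ref{thm:fact}~ii) forbids for
small lifts.

\begin{theorem}
There is an absolute constant $c>0$ such that for all $p,d\geq2$ some positive
MCAR model of order $p$ on $\Sy_d$ has the following property. Let $\gamma$ be
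its auto-covariance for any driving process and any
$w\in\Sy_d^+\setminus\{0\}$. Let $\tilde\gamma$ be the auto-covariance of
$\ip{\tilde w}{\tilde X}$, where $\tilde w\in\Sy_d^+$ and $\tilde X$ has a lift
of size $r$.
\begin{enumerate}
\item If $\tilde\gamma=\gamma$, then $r\geq(pn+1)/2$. If moreover $\tilde X$
comes from a factorizable model of order $\tilde p$, then
\[
  \tilde p\geq\frac{d(d+1)}{2(2d-1)}\,p ,
\]
which exceeds $p$ for every $d\geq3$.
\item If $\int|\tilde\gamma-\gamma|\leq\frac14\int\gamma$, then $r\geq cpn$.
If moreover $\tilde X$ comes from a factorizable model of order $\tilde p$,
then $\tilde p\geq cp(d+1)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lag} there are $f_1,f_2\in\mathcal F$ and $s_1,s_2>0$ with
$\Delta=|s_1-s_2|\geq pn/24$ such that $k_{f_i}$ is a probability density and
$\int(t-s_i)^2k_{f_i}(t)\,dt\leq C$, where $C$ is absolute. Put
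$f=(f_1+f_2)/2$, and let $Y,Y'$ be independent with density $k_f$. The density
of $|Y-Y'|$ is $\rho_f/\int\rho_f$.

With probability $1/2$, the two variables come from different components of
the mixture. Conditionally on this event, $|Y-Y'|-\Delta$ has second moment at
most $4C$. Put $\ell=\sqrt{20C}$ and $E=\{h\geq0:|h-\Delta|\leq\ell\}$.
Chebyshev's inequality gives $\int_E\rho_f\geq\frac25\int\rho_f$. Take the
model of Theorem~\ref{thm:constr} for this $f$, with $\varepsilon$ so small
that $\int_E\gamma\geq\frac13\int\gamma$ for all driving processes and all
$w$.

This model has $m=pn-1$, so i) follows from Theorem~\ref{thm:fact}. Under the
assumption of ii),
\[
  \int_E\tilde\gamma\geq\frac1{12}\int\gamma\geq\frac1{15}\int\tilde\gamma>0 .
\]
If $\Delta\geq2\ell$, then $h\geq\Delta/2$ on $E$, and
Theorem~\ref{thm:fact}~ii) gives
\[
  \int_E\tilde\gamma\leq2\ell\cdot\frac{2r}\Delta\int\tilde\gamma .
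\]
Hence $r\geq\Delta/(60\ell)$. This also holds if $\Delta<2\ell$, since
$r\geq1$. We may thus take $c=1/(1440\ell)$. For a factorizable model, use the
lift of size $r=\tilde pd$.
\end{proof}

\begin{remark}
We have not optimized $c$, so part ii) separates the two classes only for
large $d$. We do not know whether the order $pd$ in ii) is the largest that a
positive model of order $p$ can force.
\end{remark}

\appendix
\section{A localization property of Laguerre polynomials}

\begin{lemma}\label{lem:lag}
There is an absolute constant $C$ such that for all $p,d\geq2$ there are
$f_1,f_2\in\mathcal F$ and $s_1,s_2>0$ with $|s_1-s_2|\geq pn/24$,
$\int k_{f_i}=1$ and $\int(t-s_i)^2k_{f_i}(t)\,dt\leq C$ for $i=1,2$.
\end{lemma}

\begin{proof}
Let $M=\lfloor p(n-1)/2\rfloor$. Then $M\geq p$, $M\geq pn/4$ and
$2(M-1)\leq D$. The orthonormal polynomials $\phi_j$ of
$\mu(dt)=t^{p+1}e^{-t}dt$ on $(0,\infty)$ satisfy, see \cite[Section~5.1]{Sz},
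\begin{equation}\label{eq:rec}
  t\phi_j=\kappa_{j+1}\phi_{j+1}+(2j+p+2)\phi_j+\kappa_j\phi_{j-1},
  \qquad\kappa_j^2=j(j+p+1).
\end{equation}
Consider the Fej\'er-type kernel $K(s,t)=\sum_{j<M}(M-j)\phi_j(s)\phi_j(t)$.
Its squared norm in $L^2(\mu\otimes\mu)$ is $\Sigma=\sum_{j=1}^Mj^2$. Let
$(S,Y)$ have density $K^2/\Sigma$ with respect to $\mu\otimes\mu$. Given
$S=s$, the variable $Y$ has Lebesgue density $k_{f_s}$, where
$f_s\in\mathcal F$ is a multiple of $K(s,\cdot)^2$. Put
$v(s)=\int(t-s)^2k_{f_s}(t)\,dt$.

By \eqref{eq:rec},
\[
  (s-t)K(s,t)=\sum_{j=1}^M\kappa_j
  \big(\phi_j(s)\phi_{j-1}(t)-\phi_{j-1}(s)\phi_j(t)\big).
\]
The summands are orthogonal, and
$(p+1)\sum_{j\leq M}j\leq M(M+1)^2/2\leq2\Sigma$. Therefore
\[
  \mathbb E\,v(S)=\mathbb E(S-Y)^2=\frac2\Sigma\sum_{j=1}^M\kappa_j^2\leq6 .
\]

Next we show that $S$ is spread out. Its law is the mixture of the probability
measures $\phi_j^2\mu$, $j<M$, with weights $(M-j)^2/\Sigma$. By
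\eqref{eq:rec}, the measure $\phi_j^2\mu$ has variance
$\kappa_j^2+\kappa_{j+1}^2\geq(j+1)^2$. Using the Cauchy--Schwarz inequality,
$\sum_{j<M}(M-j)(j+1)\geq M^3/6$ and $\Sigma\leq M^3$, we get
\[
  \operatorname{Var}S\geq\frac1\Sigma\sum_{j<M}(M-j)^2(j+1)^2
  \geq\frac{M^2}{36}.
\]
For $j\leq M$ the coefficients in \eqref{eq:rec} are bounded by an absolute
constant times $M$. Applying \eqref{eq:rec} twice thus gives
$\mathbb ES^4\leq C_1M^4$ with $C_1$ absolute.

Let $S'$ be an independent copy of $S$. Then $\mathbb E(S-S')^2\geq M^2/18$
and $\mathbb E(S-S')^4\leq2C_1M^4$. The Paley--Zygmund inequality yields
$\mathbb P(|S-S'|\geq M/6)\geq c_0$ for an absolute constant $c_0>0$. Put
$C=18/c_0$. By Markov's inequality, each of the events $\{v(S)>C\}$ and
$\{v(S')>C\}$ has probability at most $c_0/3$. Hence there are $s_1,s_2>0$
with $|s_1-s_2|\geq M/6\geq pn/24$ and $v(s_1),v(s_2)\leq C$. Take
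$f_i=f_{s_i}$.
\end{proof}

\end{document}
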